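# The Limits of Pre-processing for Triangulation: Treewidth Is Equivalent to Satisfiability Parameterised by Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a probabilistic network is triangulated, its graph is usually shrunk by reduction rules and split along separators. We ask whether polynomial-time pre-processing can always leave subproblems of size polynomial in the treewidth, that is, whether treewidth has a polynomial Turing kernel. We show that deciding whether a graph has treewidth at most $k$ is equivalent, under polynomial parameter transformations, to CNF satisfiability parameterised by treewidth. A polynomial Turing kernel for treewidth, or for pathwidth, would therefore give one for every problem in the WK and MK hierarchies. Splitting a graph into independent pieces of size polynomial in its treewidth, in polynomial time and without losing optimality, is impossible unless NP ⊆ coNP/poly. Without any assumption, for infinitely many $k$ there are graph fragments of pathwidth and boundary size at most $2k$ that no safe local replacement can shrink below $2^{\Omega(k^{1/4})}$ vertices.

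## 1 Introduction

Exact inference with a probabilistic network has two stages: the network's moralised graph is triangulated, and probabilities are propagated through the resulting junction tree [1]. As the cost of the second stage is exponential in the clique sizes, much effort goes into the first. Bodlaender, Koster, van den Eijkhof and van der Gaag [2] showed that safe reduction rules remove most of the vertices of many real-life networks, and they proposed splitting the remainder along separators. Bodlaender and Koster [3] developed this proposal. The hope behind the approach is that a large graph of treewidth $k$ is hard to triangulate only in small places, which can be isolated quickly and handed to an exact algorithm.

Unless NP ⊆ coNP/poly, no polynomial-time algorithm reduces every instance to a *single* instance of size polynomial in $k$ [4, 5]. The proof takes a disjoint union of small graphs, however, and so says nothing about methods that split. Polynomial kernels exist for larger parameters, such as the feedback vertex number [6]. Some results suggest that the difficulty is indeed local. Every graph of treewidth $k$ has a minor with $O(k^4)$ vertices that retains the treewidth up to a polylogarithmic factor [7], and an optimal triangulation can be found by improving one bag at a time [8]. To our knowledge, it has remained open whether treewidth has a *polynomial Turing kernel*: a polynomial-time algorithm that may consult an exact solver, repeatedly and adaptively, on instances of size polynomial in $k$.

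In this paper, we determine the difficulty of this task. We show that computing treewidth is equivalent to deciding satisfiability of a formula that comes with a tree decomposition, under polynomial-time reductions that increase the width only polynomially. It is likewise equivalent to deciding, given a tree decomposition, whether evidence in a network with binary variables has positive probability. Finding a junction tree is thus exactly as hard to pre-process as this basic use of one. It follows that treewidth is hard for all levels of the hierarchies of Hermelin et al. [9], which are the standard evidence against polynomial Turing kernels. The hardness extends to pathwidth, to minimum overall state space, and to approximation with additive error $k^{1-\delta}$. We also obtain a lower bound for splitting under the assumption NP ⊄ coNP/poly, and an unconditional one for local reduction rules.

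The closest earlier construction that we know is by Fellows and Jansen [10], who encode the disjunction of many small instances in one graph of small pathwidth. Their small instances are independent and can be solved one by one. We need a triangulation to remember a choice and to check it in many distant places, while its cliques stay small. The reductions in [11, 12] produce graphs whose treewidth is proportional to their number of vertices. From them we take the idea of using large cliques to force a decomposition to follow a path. The reverse direction of our equivalence builds upon the Dealternation Lemma of Bojańczyk and Pilipczuk [13].

Section 2 contains the definitions. In Section 3 we translate formulas into graphs, and in Section 4 graphs into formulas. Section 5 derives the consequences for pre-processing, and Section 6 concludes.

## 2 Definitions

A *tree decomposition* of a graph $G$ is a tree whose nodes carry sets of vertices, called *bags*. Every edge lies within a bag, and the nodes whose bags contain a given vertex form a non-empty subtree. The *width* is the largest bag size minus one. The *treewidth* $\tau(G)$ is the least width of a tree decomposition; equivalently, $\tau(G)+1$ is the least maximum clique size of a triangulation of $G$. The *pathwidth* is obtained by requiring the tree to be a path. We use two standard facts: every clique lies within a bag, and the nodes whose bags meet a connected vertex set form a subtree.

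The *primal graph* of a CNF formula joins two variables if they share a clause. The *moralisation* of a network joins each variable to its parents, and these parents to each other. We consider three parameterised problems.

- **Treewidth.** Given $G$ and the parameter $k$, is $\tau(G)\le k$?
- **Width-SAT.** Given a CNF formula and a tree decomposition of its primal graph, whose width $w$ is the parameter, is the formula satisfiable?
- **Possible Evidence.** Given a network with binary variables and explicit probability tables, values for some of its variables, and a tree decomposition of its moralisation, whose width is the parameter, do these values have positive probability?

A *polynomial parameter transformation*, or *transformation* for short, is a polynomial-time many-one reduction in which the new parameter is polynomially bounded in the old one. A *polynomial Turing kernel* is a polynomial-time algorithm that decides a problem using queries to a fixed problem in NP, each of length polynomial in the parameter. For an NP-complete problem, the queries can be addressed to the problem itself. If one problem transforms to another that has a polynomial Turing kernel, then the first has one too.

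Hermelin et al. [9] define classes
$$\mathrm{MK}[1]\subseteq \mathrm{WK}[1]\subseteq \mathrm{MK}[2]\subseteq \mathrm{WK}[2]\subseteq\cdots .$$
Every problem in these classes transforms to satisfiability of Boolean formulas, parameterised by the number of variables. They conjecture that no WK[1]-hard problem has a polynomial Turing kernel.

## 3 From formulas to graphs

We first bring a formula into a form in which its variables are kept on a stack and are read only a few times. A *script* is a sequence of steps $1,\dots,T$, each of the form *open*$(x)$, *check*$(x)$, *close*$(x)$ or *test*$(C)$, subject to the following conditions.

- Each variable $x$ has one opening step $a_x$, one checking step $a_x+1$, and one closing step $b_x>a_x+1$.
- Any two intervals $[a_x,b_x]$ are nested or disjoint.
- If step $i$ is *test*$(C)$, then $C$ is a clause of one to three literals on distinct variables, and $a_x<i<b_x$ for each of these variables.
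- Each variable occurs in at most seven tests.

The *depth* of $x$ is the number of variables, including $x$, whose interval contains $[a_x,b_x]$. The depth of the script is the largest depth of a variable. The script is *satisfiable* if one assignment satisfies all its tested clauses.

**Lemma 1** *A CNF formula of length $N\ge2$, given with a tree decomposition of width $w\ge1$, can be converted in polynomial time into a script of depth $O(w\log N)$ that is satisfiable if and only if the formula is.*

**Proof.** We may assume that no clause is empty or contains a variable twice. We split each long clause in the usual way into a chain of clauses of three literals, linked by new variables. For such a clause we attach a path of bags to a bag containing its variables, each new bag consisting of that bag and at most two new variables. The width is now at most $w+2$.

By [14], we can convert this decomposition into a rooted binary one of width $O(w)$ and height $O(\log N)$. By duplicating nodes and attaching balanced binary trees of copies of bags, we give each clause its own node whose bag contains its variables. The tree remains binary and of height $O(\log N)$.

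For every node and every variable in its bag we create a separate copy of the variable. The script results from visiting the root, where a visit to a node consists of the following.

1. Open and check each of the node's copies.
2. For each variable shared with the parent, test the two clauses which say that its two copies are equal.
3. Test the node's clause, if any, on the node's copies.
4. Visit the children.
5. Close the node's copies in reverse order.

A copy occurs in at most $2+1+4=7$ tests, and the depth is $O(w\log N)$. As the bags containing a variable form a subtree, the equality tests force all its copies to agree. □

We now turn a script of depth $D$ into a graph. The idea is as follows. A thick *spine* forces a decomposition to pass through the steps in order. Each literal has two blocks of vertices that together form a clique, so at some moment the decomposition must exchange the first block for the second. There is room for this exchange when the variable is opened and when it is closed. An early exchange makes the literal true, and the checking step prevents both literals of a variable from being true.

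A test reads a literal by demanding part of its second block, which costs extra room only if the literal is false. This cost persists until the variable is closed. After the test we therefore make the same demand of the opposite literal. The lasting cost is then independent of the assignment and can be offset by padding.

**Numbers.** Fix an integer $t\ge2$. A *unit* is a set of $t$ new vertices. We let
$$q_j=18(D+2-j)\quad(1\le j\le D+1),\qquad Q=2\sum_{j=1}^{D}q_j,\qquad M=7D+q_1,$$
$$L=Q+M,\qquad \lambda=t(L+1),\qquad k=\lambda+tL .$$
Let $n_i(x)$ be the number of tests before step $i$ in which $x$ occurs, and let
$$\nu_i=\sum_{x:\ a_x<i<b_x}n_i(x).$$
Note that $\nu_i\le7D$ and $\nu_{i+1}\le\nu_i+3$. The *allowance* of step $i$ is
$$s_i=\begin{cases}q_j&\text{if step $i$ opens or closes a variable of depth $j$,}\\ 1&\text{if step $i$ is a check,}\\ |C|-1&\text{if step $i$ tests $C$.}\end{cases}$$
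Finally, we put $p_i=M-\nu_i-s_i$, which is non-negative.

**Padding.** For each integer $h\ge1$ and each maximal interval of steps on which $p_i\ge h$, we create a unit that is *required* at exactly these steps. So $p_i$ padding units are required at step $i$, and $\min(p_i,p_{i+1})$ of them also at step $i+1$.

**Tracks.** For each depth $j\le D$ there is a positive and a negative *track*. Let $x_1,\dots,x_r$ be the variables of depth $j$, in the order of their disjoint intervals. Each of the two tracks consists of *blocks* $B_0,\dots,B_r$, and each block is an ordered list of $q_j$ units. If $\ell$ is the literal of $x_m$ with the sign of the track, we write $\mathrm{In}(\ell)=B_{m-1}$ and $\mathrm{Out}(\ell)=B_m$. These units are required as follows.

- All of $B_m$ is required from step $b_{x_m}$ through step $a_{x_{m+1}}$. For $m=0$ this range starts at step 1, and for $m=r$ it ends at step $T$.
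- For a literal $\ell$ of $x$, the first unit of $\mathrm{In}(\ell)$ is also required at step $a_x+1$.
- For a literal $\ell$ of $x$ and $a_x<i<b_x$, the first $n_i(x)$ units of $\mathrm{Out}(\ell)$ are required at step $i$. If step $i$ tests a clause containing $\ell$, the next unit is required as well.

Every unit is required on an interval of steps. We write $R_i$ for the set of units required at step $i$.

**The graph.** The spine consists of disjoint cliques $K_0,\dots,K_T$, each with $\lambda$ numbered vertices. Equally numbered vertices of consecutive cliques are adjacent, which gives $\lambda$ disjoint paths, called *strands*. The graph $G$ consists of the spine and the units. Step $i$ *contributes* the following edges, and $G$ has no others:

- the spine edges within $K_{i-1}\cup K_i$;
- all edges between $K_{i-1}\cup K_i$ and the vertices of the units in $R_i$;
- if step $i$ opens $x$, then for both literals $\ell$ of $x$ the edges that make the vertices of $\mathrm{In}(\ell)\cup\mathrm{Out}(\ell)$ a clique.

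**Lemma 2** *For the graph $G$ constructed from a script,*

- *the pathwidth of $G$ is at most $2k$;*
- *if the script is satisfiable, then the pathwidth of $G$ is at most $k$.*

**Proof.** Suppose that we have sets of units $Y_i\supseteq R_i$ such that each unit belongs to $Y_i$ for an interval of steps, and each $\mathrm{In}(\ell)\cup\mathrm{Out}(\ell)$ lies in some $Y_i$. For each step $i$, and for $m=1,\dots,\lambda$, we form a bag from the vertices of $Y_i$, the vertices $m,\dots,\lambda$ of $K_{i-1}$, and the vertices $1,\dots,m$ of $K_i$. This gives a path decomposition of width $\lambda+t\max_i|Y_i|$.

For the first property, let $Y_i^*$ consist of $R_i$ and both blocks of both literals of every $x$ with $a_x\le i\le b_x$. Then $|Y_i^*|\le2Q+M\le2L$, and the width is at most $2k$.

For the second property, we fix a satisfying assignment. We form $Y_i$ by adding to $R_i$, for every $x$ with $a_x\le i\le b_x$, the Out-block of its true literal and the In-block of its false literal. Then $Y_i$ contains $p_i$ padding units and one block of every track, together $p_i+Q$ units. All further units come from the variables $x$ with $a_x\le i\le b_x$. If $x$ has depth $j$, their number is

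- $q_j$, if $i=a_x$ or $i=b_x$;
- $1$, if $i=a_x+1$;
- otherwise $n_i(x)$, plus one if step $i$ tests a clause containing the false literal of $x$.

A tested clause $C$ has at most $|C|-1$ false literals. Hence $|Y_i|\le Q+p_i+\nu_i+s_i=L$. □

For the converse, we consider an arbitrary tree decomposition of $G$ of width at most $k+t-2$. Since $k+t=2\lambda$, its bags have fewer than $2\lambda$ vertices. A node *holds* a unit, or a block, if its bag contains all vertices of that unit or block. Let $\Pi$ be the path in the tree from a node whose bag contains $K_0$ to a node whose bag contains $K_T$. We order its nodes in this direction. The *projection* $\pi(u)$ of a node $u$ is the node of $\Pi$ nearest to $u$.

**Lemma 3** *In such a decomposition,*

- *every node of $\Pi$ holds at most $L$ units;*
- *there are nodes $\theta_1<\dots<\theta_T$ on $\Pi$ such that $\theta_i$ holds all of $R_i$;*
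- *for every literal $\ell$, some node of $\Pi$ holds both $\mathrm{In}(\ell)$ and $\mathrm{Out}(\ell)$.*

**Proof.** Every bag on $\Pi$ meets every strand. It therefore has fewer than $\lambda=t(L+1)$ vertices outside the spine, which gives the first property.

Let $i<j$, and let $u$ and $u'$ be nodes whose bags contain $K_i$ and $K_j$, respectively. We claim that $\pi(u)<\pi(u')$. Otherwise, $\pi(u)$ lies both on the path from the start of $\Pi$ to $u$ and on the path from $u'$ to the end of $\Pi$. Its bag then meets every strand in $K_0\cup\dots\cup K_i$ and again in $K_j\cup\dots\cup K_T$. This gives $2\lambda$ vertices, a contradiction.

Let $\theta_i$ be the earliest projection of a node whose bag contains $K_i$. By the claim, these nodes are strictly increasing. If $z$ is a vertex of a unit in $R_i$, then $K_{i-1}\cup\{z\}$ and $K_i\cup\{z\}$ are cliques, contained in the bags of some nodes $u$ and $u'$. We have $\pi(u)<\theta_i\le\pi(u')$. So $\theta_i$ lies between $u$ and $u'$, and its bag contains $z$.

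Finally, let $\ell$ be a literal of $x$. Some node $u$ holds the clique $\mathrm{In}(\ell)\cup\mathrm{Out}(\ell)$. The node $\theta_{a_x}$ holds $\mathrm{In}(\ell)$, and $\theta_{b_x}$ holds $\mathrm{Out}(\ell)$. As $\pi(u)$ lies on the paths from $u$ to both nodes, it holds both blocks. □

**Lemma 4** *If $\tau(G)\le k+t-2$, then the script is satisfiable.*

**Proof.** We use Lemma 3. The nodes of $\Pi$ that hold a given block form an interval. On a track, the intervals of consecutive blocks intersect, the first contains $\theta_1$, and the last contains $\theta_T$. Every node from $\theta_1$ to $\theta_T$ therefore holds a block of every track, which accounts for $Q$ units. If a node holds at least $q_j+c$ units of a track of depth $j$, we say that the track has *surplus* at least $c$ there.

For a literal $\ell$ of $x$, let $f(\ell)$ be the last node of $\Pi$ that holds $\mathrm{In}(\ell)$. Then

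(a) every node $u$ with $\theta_{a_x}\le u\le f(\ell)$ holds $\mathrm{In}(\ell)$;

(b) every node $u$ with $f(\ell)\le u\le\theta_{b_x}$ holds $\mathrm{Out}(\ell)$.

For (b), note that $\mathrm{Out}(\ell)$ is held by $\theta_{b_x}$ and by some node that is not later than $f(\ell)$.

For each variable $x$, we declare false the literal with the later node $f(\ell)$, breaking ties arbitrarily, and call this node $e(x)$. We say that $x$ is *premature* if $e(x)<\theta_{b_x-1}$. We first show that no variable is premature.

Suppose otherwise. Among the premature variables, choose $x$ such that $u=\max(e(x),\theta_{a_x+1})$ is as early as possible. Let $j$ be the depth of $x$, and let $i$ be the last step with $\theta_i\le u$. By the choice of $x$,

(c) every premature variable $y$ with $a_y+1<i$ has $e(y)\ge u$.

The variables $y$ with $a_y<i<b_y$ have distinct depths, so the surpluses counted below belong to distinct tracks.

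*Case 1: $e(x)<\theta_{a_x+1}$.* Here $i=a_x+1$ and $u=\theta_i$. Consider $y\ne x$ with $a_y<i<b_y$. Then $a_y+1<i$. We have $e(y)\ge u$, by (c) if $y$ is premature and by definition if it is not. By (a), $u$ holds the In-block of the false literal of $y$. It also holds the $n_i(y)$ required units of that literal's Out-block. As $n_i(x)=0$, these variables give a total surplus of at least $\nu_i$.

By (b), $u$ holds the Out-blocks of both literals of $x$. It also holds the required first unit of both In-blocks. So $u$ holds at least $Q+p_i+\nu_i+2=L+1$ units, a contradiction.

*Case 2: $e(x)\ge\theta_{a_x+1}$.* Here $u=e(x)$, and we have $a_x<i<i+1<b_x$ and $\theta_i\le u<\theta_{i+1}$. So $u$ holds $R_i\cap R_{i+1}$. Any variable opened or closed at step $i$ or $i+1$ is deeper than $x$, and hence $s_i,s_{i+1}\le q_{j+1}$. The number of padding units held by $u$ is thus at least
$$\min(p_i,p_{i+1})\ge M-\nu_i-3-q_{j+1}.$$

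Consider $y\ne x$ with $n_i(y)>0$ and $i+1<b_y$. Then $a_y+1<i$, and $e(y)\ge u$ as in Case 1. The first $n_i(y)$ units of the Out-block of its false literal lie in $R_i\cap R_{i+1}$. By (a), the track of this literal has surplus at least $n_i(y)$. The only other variables that can contribute to $\nu_i$ are $x$ and a variable closed at step $i+1$. These surpluses therefore add up to at least $\nu_i-14$.

By (a) and (b), $u$ also holds both blocks of the false literal of $x$, which is a surplus of $q_j$. In total, $u$ holds at least
$$Q+(M-\nu_i-3-q_{j+1})+(\nu_i-14)+q_j=L+1$$
units, again a contradiction.

So no variable is premature. Now let step $i$ test a clause $C$ with $c$ false literals. By (a), $\theta_i$ holds the In-block of the false literal of every $x$ with $a_x<i<b_x$. Since it also holds $R_i$, the total surplus at $\theta_i$ is at least $\nu_i+c$. From $Q+p_i+\nu_i+c\le L$ we obtain $c\le s_i=|C|-1$. Hence $C$ is satisfied. □

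The graph $G$ can be built in time polynomial in $T$ and $t$, and $k=t(2L+1)$ with $L=O(D^2)$. Lemmas 1, 2 and 4 together give the following.

**Theorem 1** *Given a CNF formula of length $N\ge2$, a tree decomposition of its primal graph of width $w\ge1$, and an integer $t\ge2$ in unary, we can compute in polynomial time a graph $G$ and an integer $k=O(t\,w^2\log^2N)$ such that*

- *$G$ has pathwidth at most $2k$;*
- *if the formula is satisfiable, then $G$ has pathwidth at most $k$;*
- *if the formula is unsatisfiable, then $\tau(G)\ge k+t-1$.*

## 4 From graphs to formulas

For the reverse direction, we show that an optimal triangulation can be written along an approximate tree decomposition and verified locally.

An *elimination forest* of $G$ is a rooted forest on its vertices in which every edge of $G$ joins a vertex to one of its ancestors. A vertex counts as its own descendant. Let $A(v)$ be the set of proper ancestors of $v$ that are adjacent in $G$ to a descendant of $v$. The *width* of the forest is $\max_v|A(v)|$.

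A *forest factor* is the set of all descendants of a non-empty set of siblings, where the roots count as siblings. A *context factor* is obtained from the set of descendants of a vertex by removing a forest factor that consists of proper descendants of that vertex.

In a rooted tree decomposition, the *home* of a vertex is the highest node whose bag contains it. We write $U_c$ for the set of vertices whose home is the node $c$ or lies below $c$. We use the following part of a result by Bojańczyk and Pilipczuk.

**Dealternation Lemma [13]** *There is a polynomial $g$ such that, for every graph $G$ with a rooted tree decomposition of width $w$, there is an elimination forest of $G$ of width $\tau(G)$ in which every set $U_c$ can be partitioned into at most $g(w)$ forest factors and context factors.*

**Lemma 5** *Treewidth transforms to Width-SAT.*

**Proof.** Let $G$ have $n$ vertices. If $\log n>k^3$, the $2^{O(k^3)}n$ algorithm of [15] solves the instance in polynomial time. So we assume that $\log n\le k^3$. With the approximation algorithm of [16], we either find that $\tau(G)>k$ or obtain a tree decomposition of width $w=O(k\log n)$. We make it rooted and binary, and number the vertices so that each $U_c$ is an interval.

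A *record* for a vertex $v$ consists of $v$, a *level* in $\{1,\dots,n\}$, and at most $k$ vertices that $v$ is said to *name*. A *certificate* gives each node a list of at most $w+1+6g(w)(k+1)$ records, for distinct vertices, such that the following hold at every node $c$.

1. The list has a record for every vertex in the bag of $c$.
2. If the list has a record for a vertex whose home is not $c$, then the next node towards that home has the same record.
3. For every edge of $G$ within the bag, one end names the other.
4. If $v$ has home $c$, then all vertices named by $v$ have records in the list, with levels smaller than that of $v$, and of any two of them one names the other.

Suppose that a certificate exists. By conditions 1 and 2, each vertex has a record, and all its records are equal. Joining every vertex to the vertices that it names gives a supergraph of $G$, by condition 3. We order the vertices by decreasing level. By condition 4, the later neighbours of a vertex are those that it names, and they form a clique of size at most $k$. The order is thus a perfect elimination scheme, and $\tau(G)\le k$.

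Conversely, suppose that $\tau(G)\le k$, and take the forest of the Dealternation Lemma. The level of $v$ is its depth in the forest, and $v$ names $A(v)$. We place the record of a vertex $z$ at all nodes whose bags contain $z$, and on the paths from the home of $z$ to the homes of all $v$ with $z\in A(v)$. Conditions 1–4 hold. For the last part of condition 4, note that the higher of two vertices of $A(v)$ is named by the lower.

It remains to bound the lists. Fix a node $c$, and call a forest edge *crossing* if exactly one of its ends is in $U_c$. The forest edges that leave one factor have at most two distinct upper ends. So the crossing edges have at most $2g(w)$ distinct upper ends. Let $Z_c$ be the union of the sets $A(p)\cup\{p\}$ over these upper ends $p$. Then $|Z_c|\le2g(w)(k+1)$.

If $z\in A(v)$ and exactly one of $z,v$ is in $U_c$, the forest path from $v$ up to $z$ contains a crossing edge. For its upper end $p$ we have $z\in A(p)\cup\{p\}$, so $z\in Z_c$. Consequently, a vertex with a record at $c$ lies in the bag of $c$, in $Z_c$, or in $Z_{c'}$ for a child $c'$ of $c$. This is the required bound.

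Each list has $k^{O(1)}$ bits. The conditions at a node can be checked by a circuit of size $k^{O(1)}$ that reads the lists of the node and its neighbours; for condition 2, it compares vertex numbers with the ends of three intervals. We express each circuit in CNF with one variable per gate. Giving each node a bag with the gates and inputs of its circuit yields a tree decomposition of the resulting formula of width $k^{O(1)}$. □

We now have our main result.

**Theorem 2** *Treewidth, Width-SAT and Possible Evidence are equivalent under polynomial parameter transformations. In particular, either all three have a polynomial Turing kernel or none has.*

**Proof.** Lemma 5 transforms Treewidth to Width-SAT. For an instance of Width-SAT with $\log N>w$, dynamic programming in time $2^{O(w)}$ times a polynomial takes polynomial time. Otherwise, Theorem 1 with $t=2$ gives an equivalent instance of Treewidth with $k=O(w^4)$.

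An instance of Possible Evidence becomes a formula by forbidding each zero entry of a table with a clause, and adding a unit clause for each observed value. The primal graph is a subgraph of the moralisation.

Conversely, we split the clauses of a formula as in Lemma 1. Following Cooper [17], we make the variables independent fair coins, and give each clause a child of its variables that computes the clause's truth value. All these children are observed to be true. Each of them needs one additional bag of size at most four. □

## 5 Consequences for pre-processing

We begin with the most general form of pre-processing. The *overall state space* of a triangulation, the objective proposed for further study in [2], is the sum over its maximal cliques of the product of the numbers of states of their variables.

**Corollary 1** *Width-SAT, and every problem in the classes $\mathrm{WK}[i]$ and $\mathrm{MK}[i]$, transforms to each of the following:*

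- *deciding whether a graph has treewidth at most $k$;*
- *deciding whether a graph has pathwidth at most $k$;*
- *for any fixed $0<\delta<1$, distinguishing $\tau(G)\le k$ from $\tau(G)\ge k+k^{1-\delta}$;*
- *deciding whether the moralisation of a network, with at most two parents per variable, has a triangulation of overall state space at most $W$.*

*The parameter is $k$ in the first three problems and $\log W$ in the last. Under the conjecture of [9], none of them has a polynomial Turing kernel.*

**Proof.** Take a Boolean formula with $v$ variables, make its gates binary, and express it in CNF with one new variable per gate. The formula's own tree gives a decomposition of width at most $v+2$, with the original variables in every bag. So all problems in the hierarchies transform to Width-SAT.

We apply Theorem 1, assuming again that $\log N\le w$. The first two claims follow with $t=2$. For the third we take $t=\lceil(4L+2)^{1/\delta}\rceil$, so that $k^{1-\delta}\le t/2\le t-1$.

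For the fourth we take $t=2$. The network has the vertices of $G$ as variables without parents, and a common child for the two ends of each edge. Its moralisation has treewidth $\max(\tau(G),2)$. Let it have $m$ variables, and give each $m+1$ states. A triangulation has at most $m$ maximal cliques. Its overall state space is therefore at most $W=m(m+1)^{k+1}$ if and only if its cliques have at most $k+1$ vertices. Finally, $\log W$ is polynomial in $w$. □

The problems that transform to Treewidth include a broad class defined by machines. The connection between such machines and satisfiability of bounded width is known [18].

**Corollary 2** *Suppose that a problem with parameter $p$ and input length $n$ can be decided deterministically in time $2^{p^{O(1)}}n^{O(1)}$, and also by a nondeterministic machine in polynomial time and work space $(p+\log n)^{O(1)}$. Then it transforms to Treewidth.*

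**Proof.** Either the deterministic algorithm takes polynomial time, or $\log n\le p^{O(1)}$. In the latter case, a configuration of the machine, including the position of the input head and the symbol scanned, has $p^{O(1)}$ bits. We introduce these bits for each time step. Each transition is expressed in CNF with $p^{O(1)}$ further variables. For each input position, further clauses say that the scanned symbol is correct if the head is there. We also fix the initial configuration and demand acceptance. One bag per transition gives a decomposition of width $p^{O(1)}$, and Theorem 2 applies. □

For example, a polynomial Turing kernel for treewidth would give one for finding a path with $p$ vertices in a graph.

The methods of [2, 3] produce a lower bound *low* and a list of graphs that are triangulated independently. For methods of this form we do not need the conjecture of [9].

**Corollary 3** *Unless NP ⊆ coNP/poly, no polynomial-time algorithm maps every graph $G$ to an integer $\mathit{low}$ and graphs $G_1,\dots,G_m$, each of size polynomially bounded in $\tau(G)$, such that*
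$$\tau(G)=\max(\mathit{low},\tau(G_1),\dots,\tau(G_m)).$$

**Proof.** Dell and van Melkebeek [19] consider protocols in which a polynomial-time player holds a $d$-CNF formula with $v$ variables, and decides satisfiability by communicating with a player of unlimited power. For $d\ge3$ and $\varepsilon>0$, they show that a protocol in which the first player sends $O(v^{d-\varepsilon})$ bits implies NP ⊆ coNP/poly. This holds even if the first player is co-nondeterministic.

Suppose that the algorithm exists, with pieces of $O(\tau(G)^c)$ vertices for some $c\ge1$, and fix $d>6c$. The first player removes repeated clauses and applies Theorem 1 with $t=2$ and a single bag. This gives $\tau(G)\le2k=O(v^3)$. The player runs the algorithm and rejects if $\mathit{low}>k$. Otherwise, the player co-nondeterministically selects a piece, and sends it together with $k$ to learn whether its treewidth is at most $k$. All choices lead to acceptance exactly if the formula is satisfiable. The message has $O(v^{6c})$ bits. □

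To conclude this section, we consider local reduction rules. A *fragment* is a graph with a set of labelled boundary vertices. For fragments $H$ and $J$ with the same labels, $H\oplus J$ is obtained by identifying equally labelled vertices. Replacing $H$ by $H'$ is *safe at $k$* if, for every $J$,
$$\tau(H\oplus J)\le k\iff\tau(H'\oplus J)\le k.$$
The rules of [2] are of this kind whenever *low* is at most $k$ before and after the step. We do not require $H'$ to be a minor of $H$, or to be efficiently computable.

**Corollary 4** *For infinitely many $k$, there is a fragment of pathwidth at most $2k$, with at most $2k$ boundary vertices, for which every replacement that is safe at $k$ has $2^{\Omega(k^{1/4})}$ vertices.*

**Proof.** Let $v\ge1$ and $X\subseteq\{0,1\}^v$. We take variables $x_1,\dots,x_v$, and a variable $y_a$ for each $a\in\{0,1\}^v$. For each $a$ we take a clause which says that $(x_1,\dots,x_v)\ne a$ or $y_a$ is true. We add the unit clause $y_a$ if $a\in X$, and its negation otherwise. This formula has length $2^{O(v)}$ and a decomposition of width $v$.

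We apply the construction of Lemma 1, adding $x_1,\dots,x_v$ to all bags before the copies are made. Given $b\in\{0,1\}^v$, we then insert $v$ tests of unit clauses that fix the root's copies of $x_1,\dots,x_v$ to $b$. They go just before the root's copies are closed, starting at step $i_0$, say. As the root has no parent, each variable still occurs in at most seven tests. The script has depth $O(v^2)$, and it is satisfiable if and only if $b\in X$. We build its graph with $t=2$, so that $v\le k=O(v^4)$.

The choices of $X$ and $b$ affect only the signs in tests of unit clauses. Such a sign affects only the edges contributed by its own step. In particular, $k$, the vertex set and the sets $Y_i^*$ of Lemma 2 are the same for all choices.

Let $H_X$ be formed by the edges contributed before step $i_0$, and $J_b$ by those contributed from step $i_0$ on. Step $i$ contributes edges only among $K_{i-1}$, $K_i$ and the vertices of $Y_i^*$. So $H_X$ and $J_b$ can share only vertices of $K_{i_0-1}$ and of $Y^*_{i_0}$. We add these at most $\lambda+2tL\le2k$ vertices to both graphs as their boundary. By Lemmas 2 and 4, $H_X$ has pathwidth at most $2k$, and
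$$\tau(H_X\oplus J_b)\le k\iff b\in X .$$

It follows that no two of the $2^{2^v}$ fragments $H_X$ have a common safe replacement. Up to isomorphism, there are at most $2^{n^2}$ fragments with this boundary and at most $n$ vertices. So for some $X$, every safe replacement of $H_X$ has at least $2^{v/2}$ vertices. □

## 6 Conclusions and further research

We have shown that, up to polynomial changes in the parameter, finding an optimal triangulation is the same problem as deciding satisfiability along a given one. A triangulation with small cliques can store choices, copy them, and test them throughout a large graph. Under the assumptions stated in Section 5, polynomial-time pre-processing therefore cannot guarantee subproblems of size polynomial in the treewidth. An explanation of its success on real-life networks will have to use further structure, such as the parameters studied in [6].

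Our construction separates treewidth $k$ from $k+k^{1-\delta}$, but not from $(1+\varepsilon)k$ for a fixed $\varepsilon$. The reason is that each open variable occupies blocks that are larger than the gap. We do not know whether a loss of a factor $1+\varepsilon$ permits subproblems of polynomial size for every $\varepsilon>0$.

We also do not know the best exponent in Corollary 4, or whether the quadratic increase in width in Theorem 1 is necessary. Finally, our graphs contain large cliques, and it would be interesting to know whether the equivalence persists for graphs of bounded degree.
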